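# On FOP₂ and private learnability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study PAC₂-learning under approximate differential privacy, with Takeuchi's support-restricted data, product measures supported in a box of height $m$, and hypotheses that may lie outside the class. For fixed small error and failure probability, every class falls into one of three cases. If it has the functional order property FOP₂ in neither coordinate, then $O(\log^4 m)$ examples suffice. If it has FOP₂ and finite VC₂-dimension, the sample complexity lies between $\Omega(m^{1/3})$ and $O(m^{1/2}\log m)$, and neither exponent can be improved in general. If it has infinite VC₂-dimension, $\Omega(m)$ examples are needed.

## 1 Introduction and Preliminaries

Two dividing lines of model theory have exact counterparts in learning theory. NIP corresponds to PAC-learnability. Stability, or finite Littlestone dimension, corresponds to PAC-learnability under differential privacy, by a theorem of Alon, Bun, Livni, Malliaris and Moran [1].

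The first correspondence has been carried to higher arity. VC$_n$-dimension comes from [2], and PAC$_n$-learning from [3]. For $n=2$ the learner sees the row and the column through each sample point. Takeuchi [4] showed that these lines can leak information through null sets, and repaired the definition by restricting them to the support of the measure. Learnability then implies finite VC₂-dimension. Chernikov and Towsner [5] obtained learnability from finite VC$_n$-dimension through their packing lemma.

For the second correspondence it is not even clear what to conjecture, because several inequivalent notions of higher-arity stability have been proposed. One is the absence of the functional order property FOP₂, introduced by Terry and Wolf [6] for hypergraph regularity and developed by Abd Aldaim, Conant and Terry [7]. In this note we show that privacy singles out this notion: it marks a jump from polylogarithmic to polynomial sample complexity. As far as we know, private PAC₂-learning has not been studied before.

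Let $X_0,X_1$ be finite or countable, $X=X_0\times X_1$ and $\mathcal C\subset 2^X$. We identify sets with their characteristic functions, and write $[k]=\{1,\dots,k\}$.

**Definition 1.**

1. A box of height $k$ is a set $A_0\times A_1\subset X$ with $|A_0|=|A_1|=k$. $VC_2(\mathcal C)$ is the supremum of the heights of boxes shattered by $\mathcal C$.
2. $\mathcal C$ has $k$-FOP₂ if the following holds, possibly after exchanging the two coordinates. There are $a_1,\dots,a_k\in X_0$ and $b_1,\dots,b_k\in X_1$ such that for every $\pi:[k]\to\{0,\dots,k\}$ some $f\in\mathcal C$ satisfies
$$f(a_i,b_j)=1\iff i\le\pi(j)\qquad(i,j\in[k]).$$
3. $\mathcal C$ has FOP₂ if it has $k$-FOP₂ for every $k$.

A shattered box of height $k$ witnesses $k$-FOP₂.

**Definition 2.** Let $\mu=\mu_0\times\mu_1$ be a product probability measure with finite support $S=S_0\times S_1$. We say that $\mu$ has height at most $m$ if $|S_0|,|S_1|\le m$.

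1. Following [4], put $D_\mu(x,y)=(\{x\}\times S_1)\cup(S_0\times\{y\})$ for $(x,y)\in S$. An *example* of $f$ is a pair $((x,y),f|D_\mu(x,y))$ with $(x,y)$ drawn from $\mu$.
2. A *record* is any point together with a $\{0,1\}$-valued function on a finite cross through it. Two sequences of records are *neighbours* if they differ in one entry.
3. A *learning function* is a randomized map $F$ from sequences of $n$ records to subsets of $X$.
4. A randomized map $F$ is $(\alpha,\beta)$-*private* if, for all neighbours $R,R'$ and all events $E$,
$$\mathrm{Prob}(F(R)\in E)\le e^\alpha\,\mathrm{Prob}(F(R')\in E)+\beta.$$

Thus privacy protects a sample point together with its whole row and column. As in [1], and unlike [4], the output need not belong to $\mathcal C$.

**Definition 3.** Fix $0<\epsilon,\delta\le 1/25$. The *private sample complexity* $N_{\mathcal C}(m)$ is the least $n$ for which there is a $(1,\frac1{100n})$-private learning function $F$ with the following property. For every $f\in\mathcal C$ and every $\mu$ of height at most $m$, a sequence $R$ of $n$ independent examples satisfies
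$$\mathrm{Prob}\big(\mu(F(R)\Delta f)>\epsilon\big)\le\delta.$$

**Theorem 4.** Let $\mathcal C\subset2^X$ be any class, and $m\ge2$.

1. If $\mathcal C$ does not have FOP₂, then $N_{\mathcal C}(m)=O(\log^4m)$.
2. If $\mathcal C$ has FOP₂ and $VC_2(\mathcal C)<\infty$, then $m^{1/3}/31\le N_{\mathcal C}(m)=O(m^{1/2}\log m)$.
3. If $VC_2(\mathcal C)=\infty$, then $N_{\mathcal C}(m)>m/2$.

Apart from $\epsilon$ and $\delta$, the constant in 1 depends only on a $k$ for which $k$-FOP₂ fails, and the constant in 2 only on $VC_2(\mathcal C)$.

Part 3 is the argument of [3, 4] and does not use privacy. In Section 5 we show that both exponents in part 2 are optimal.

Part 1 goes well beyond ordinary stability. It applies to the class of all bipartite graphs without $K_{2,2}$, which has infinite VC-dimension. It also applies to the half-planes $\{x+y<z\}$ in $\mathbb Q^2$, which have at most $k^2+1$ traces on a box of height $k$.

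By compactness, the class defined by a formula $\varphi(x,y;z)$ has FOP₂ exactly when $\varphi$, for one of the two orderings of $x,y$, has FOP₂ in the sense of [6, 7]. Hence we obtain the following.

**Corollary 5.** For a countable structure $M$ the following are equivalent, where $\mathcal C$ ranges over the classes $\{\varphi(M,M;c):c\in M^{|z|}\}$ and $x,y,z$ are tuples.

1. $\mathrm{Th}(M)$ is NFOP₂.
2. $N_{\mathcal C}(m)=O(\log^4m)$ for every such $\mathcal C$.
3. $N_{\mathcal C}(m)=o(m^{1/3})$ for every such $\mathcal C$.

Besides Hoeffding's inequality, we use the following known results.

**Fact 6.**

1. [8] Let $Z$ be finite and let $\mathcal H\subset2^Z$ have VC-dimension $d$. There is a rule guessing $h(z)$ from $h|(Z\setminus\{z\})$ which, for each $h\in\mathcal H$, is wrong for at most $d$ points $z$.
2. [9] A subset of a box of height $h$ that contains no box of height $k$ has $O_k(h^{2-1/k})$ points.
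3. [10] For every $k$ there is $D$ with the following property. Let $r:2^{<D}\times2^D\to2$ satisfy $r(\sigma,\nu)=\nu(|\sigma|)$ whenever $\sigma\subset\nu$. Then there are $\sigma_0,\dots,\sigma_k$ and $\nu_1,\dots,\nu_k$ with $r(\sigma_t,\nu_s)=1\iff s\le t$.
4. [11] Let $0<\alpha\le1$. Suppose a vector-valued statistic moves by at most $\Gamma$ in Euclidean norm between neighbours. Adding independent Gaussian noise with a suitable standard deviation $O(\Gamma\alpha^{-1}\sqrt{\log(2/\beta)})$ to each coordinate makes it $(\alpha,\beta)$-private.
5. [11] When private algorithms are run in succession on the same input, their parameters $(\alpha,\beta)$ add. This holds for each pair of neighbours separately.

If successive stages read disjoint parts of the input, and each is $(\alpha,\beta)$-private for all values of the earlier outputs, then the whole algorithm is $(\alpha,\beta)$-private. Indeed, a changed record enters only one stage.

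Implied constants below may depend on $\epsilon$, $\delta$ and $k$.

## 2 Two tools

We first need a non-private predictor that reads boundedly many values. It is a form of the learnability result of [5]. We give a direct proof because we need a rule independent of $\mu$. For tuples $a\in X_0^\ell$ and $b\in X_1^\ell$, we write $f(a,y)$, $f(x,b)$ and $f(a,b)$ for the corresponding vectors and matrix of values.

**Lemma 7.** Let $VC_2(\mathcal C)<k$ and $\epsilon'>0$. There are $\ell=\ell(k,\epsilon')$ and a $\{0,1\}$-valued function $\Psi$ such that, for all $f\in\mathcal C$ and all $\mu$,
$$\mathrm{Prob}\Big(\Psi\big(a,b,f(a,b);\,x,y,f(a,y),f(x,b)\big)\ne f(x,y)\Big)\le\epsilon',$$
where $a\sim\mu_0^\ell$, $b\sim\mu_1^\ell$ and $(x,y)\sim\mu$ are independent.

*Proof.* For all finite $A\subset X_0$ and $B\subset X_1$, fix a rule for $\mathcal C|(A\times B)$ by Fact 6.1. If $x$ occurs in $a$ or $y$ occurs in $b$, then $\Psi$ reads off the answer. Otherwise put $A=\{a_1,\dots,a_\ell,x\}$ and $B=\{b_1,\dots,b_\ell,y\}$. The arguments of $\Psi$ give all values on $A\times B$ except the one at $(x,y)$, and $\Psi$ applies the fixed rule. On inconsistent arguments it returns $0$.

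Condition on the multisets of the $\ell+1$ rows and of the $\ell+1$ columns. By exchangeability, the error probability is at most $VC(\mathcal C|(A\times B))/(\ell+1)^2$. A shattered set contains no box of height $k$, so this is $O(\ell^{-1/k})$ by Fact 6.2. □

We call a triple $z=(a,b,w)$ with $w\in2^{\ell\times\ell}$ a *frame*. For $u:S_1\to2^\ell$ and $v:S_0\to2^\ell$, put
$$H(z,u,v)=\{(x,y)\in S:\Psi(z;x,y,u(y),v(x))=1\}.$$
To learn $f$, it is enough to find a good frame and approximations $u,v$ to its rows and columns.

The second tool is a version of the choosing mechanism of [12].

**Lemma 8.** Let $0<\alpha,\beta,\delta'\le1$. Suppose each input $R$ assigns a score $s(R,h)\in\omega$ to every item $h$. Suppose that scores change by at most $1$ between neighbours, and that at most $\Lambda$ items have positive score on any input. Then there is an $(\alpha,\beta)$-private algorithm which returns either $\bot$ or an item of positive score. It returns $\bot$ with probability at most $\delta'$ whenever some score is at least $\frac3\alpha\ln\frac{6\Lambda}{\alpha\beta\delta'}$.

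*Proof.* Put $a=\alpha/3$ and $b=\alpha\beta/3$. Give weight $e^{a\,s(R,h)}$ to each item of positive score and weight $2\Lambda/b$ to $\bot$. Sample in proportion to the weights.

Consider two neighbours. The items that are positive for the first and not for the second have score $1$. Their total weight is therefore at most $2\Lambda$, and their total probability at most $b$. The same holds with the neighbours exchanged. All other weights change by a factor of at most $e^a$. So the total weight changes by a factor of at most $e^a+b\le e^{2a}$, and the algorithm is $(3a,b)$-private. For the last assertion, compare the weight of $\bot$ with the largest weight. □

## 3 Classes without FOP₂

In this section $\mathcal C$ does not have $k$-FOP₂. Our aim is to find one accurate hypothesis which most samples can reproduce exactly, given a polylogarithmic number of bits of advice. Passing from such short lists to privacy follows the pattern of [13].

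For $0\le t\le k$ let $\tau_t=1^t0^{k-t}\in2^k$. The first lemma says that a little advice excludes one of these patterns in every column. Its proof adapts the disambiguation argument of Alon, Hanneke, Holzman and Moran [14] to $k+1$ symbols.

**Lemma 9.** Let $Y\subset X_1$ with $|Y|\le m$, and let $\bar a\in X_0^k$. There is a set $\Phi(\bar a)$ of at most $\exp(O(\log^2m))$ functions $Y\to\{0,\dots,k\}$ such that, for every $f\in\mathcal C$, some $\phi\in\Phi(\bar a)$ satisfies
$$f(\bar a,y)\ne\tau_{\phi(y)}\qquad\text{for all }y\in Y.$$

*Proof.* Say that $V\subset\mathcal C$ is *full* on $T\subset Y$ if, for every $\pi:T\to\{0,\dots,k\}$, some $g\in V$ has $g(\bar a,y)=\tau_{\pi(y)}$ for all $y\in T$. Let $s(V)$ be the number of such sets $T$. Then $s(V)\ge1$ for nonempty $V$. Since $k$-FOP₂ fails, $s(\mathcal C)\le(m+1)^k$.

Put $V_{y,t}=\{g\in V:g(\bar a,y)=\tau_t\}$. It is full on no set containing $y$. If some $V_{y,t}$ is full on $T$, then so is $V$. If all $k+1$ of them are full on $T$, then $V$ is also full on $T\cup\{y\}$. Hence
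$$\sum_{t=0}^k s(V_{y,t})\le k\,s(V).$$
Choose $\phi_V(y)$ to be a value of $t$ with $s(V_{y,t})\le\frac k{k+1}s(V)$.

Given $f$, start from $V=\mathcal C$. As long as some $y$ satisfies $f(\bar a,y)=\tau_{\phi_V(y)}$, replace $V$ by $V_{y,\phi_V(y)}$. The concept $f$ stays in $V$, so the process stops within $k(k+1)\ln(m+1)$ steps. The final $\phi_V$ has the required property, and it is determined by the sequence of columns used. □

Let $I$ be finite and $P\subset2^I$. A *$\gamma$-thick ladder* in $P$ consists of $p_0,\dots,p_k\in P$ and sets $U_1,\dots,U_k\subset I$ of size at least $\gamma|I|$ such that $p_t$ is constantly $1$ on $U_s$ for $s\le t$, and constantly $0$ on $U_s$ for $s>t$.

A set $W\subset I$ is *$\eta$-good* if every $p\in P$ takes a single value, its *majority value*, on all but at most $\eta|W|$ points of $W$. The next lemma is the good-set argument of Malliaris and Shelah [15] under a weaker hypothesis.

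**Lemma 10.** For $0<\eta\le1/10$ there are $\rho,\gamma>0$, depending only on $k$ and $\eta$, with the following property. If $P$ has no $\gamma$-thick ladder, then all but at most $\eta|I|$ points of $I$ are covered by disjoint $\eta$-good sets of size at least $\rho|I|$.

*Proof.* Take $D$ from Fact 6.3, and put $\rho=\eta^{D+1}$ and $\gamma=\rho\,2^{-2^D}$. It suffices to find an $\eta$-good set of size at least $\rho|I|$ inside each $U$ with $|U|>\eta|I|$.

Suppose there is none. Starting from $U_\emptyset=U$, we can split each $U_\sigma$ with $|\sigma|<D$ according to the value of some $p_\sigma\in P$, into parts $U_{\sigma0},U_{\sigma1}$ of size at least $\eta|U_\sigma|$. For each $\nu\in2^D$, choose a subset of $U_\nu$ of size at least $\gamma|I|$ on which all the $p_\sigma$ are constant. Fact 6.3, applied to these constant values, gives a $\gamma$-thick ladder. □

Fix such good sets for every $P$ and $\eta$. For $p\in P$, let $\mathrm{round}_{P,\eta}(p)$ take the majority value of $p$ on each good set, and the value $0$ elsewhere. It differs from $p$ in at most $2\eta|I|$ places.

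**Proposition 11.** Let $0<\epsilon'\le1$. There are $L=O(\log m)$ and a map assigning to each sequence of $L$ records a list of at most $\exp(O(\log^3m))$ subsets of $X$, with the following property. For every $f\in\mathcal C$ and every $\mu$ of height at most $m$, there is a set $h^*$ with $\mu(h^*\Delta f)\le\epsilon'$ which belongs to the list of $L$ independent examples with probability at least $3/4$. The constants depend only on $k$ and $\epsilon'$.

*Proof.* Take $\ell$ and $\Psi$ from Lemma 7 for error $\epsilon'/4$. Put $\eta_1=\epsilon'/(16\ell)$, and let $\rho_1,\gamma_1$ be given by Lemma 10. Put $\eta_2=\rho_1/20$, and let $\rho_2,\gamma_2$ be given by the same lemma. Put $\gamma=\min(\gamma_1,\gamma_2)$. Choose $L\ge\ell$ with $L=O(\log m)$ and
$$(m/\rho_2)\exp(-2\rho_2^2L/9)\le1/20.\tag{1}$$

Fix $E\subset[L]^k$ of size $O(L)$ which meets every product $U_1\times\dots\times U_k$ with all $|U_s|\ge\gamma L$. A random choice of $\lceil kL\gamma^{-k}\rceil$ tuples fails with probability at most $2^{kL}e^{-kL}<1$, so $E$ exists. Let $\tilde E$ be the set of all $k$-tuples from $[L]\times2$ whose projection to $[L]^k$ lies in $E$. We call $[L]\times\{0\}$ the first half and $[L]\times\{1\}$ the second half.

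*The list.* If the records do not all show the same support $S$, with sides at most $m$, the list is empty. Otherwise they show $L$ rows, at points $a'_1,\dots,a'_L\in S_0$. We use Lemma 9 with $Y=S_1$.

For an arbitrary $a\in S_0^L$, define $c:[L]\times2\to S_0$ by $c(i,0)=a_i$ and $c(i,1)=a'_i$. A *guess* is a choice of $\phi_e\in\Phi(c(e))$ for every $e\in\tilde E$. Given a guess and $y\in S_1$, put
$$Q_y=\{q\in2^{[L]\times2}:q(e)\ne\tau_{\phi_e(y)}\text{ for all }e\in\tilde E\}.$$
Define $P_y\subset2^{[L]}$ in the same way, using only the tuples $e$ inside the first half. Then the first half of any $q\in Q_y$ belongs to $P_y$.

Neither family has a $\gamma$-thick ladder. Indeed, the sets of such a ladder project to subsets of $[L]$ of size at least $\gamma L$. Their product therefore contains one of the defining tuples $e$, and the ladder would realize all of $\tau_0,\dots,\tau_k$ on $e$.

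For each $y$, choose $q\in Q_y$ whose second half agrees with the observed rows in column $y$. Discard the guess if there is none. Let $M(\cdot,y)$ be the result of applying $\mathrm{round}_{P_y,\eta_1}$ to the first half of $q$. We say that $(a,M)$ is *produced*. There are at most $m^L\exp(O(L\log^2m))=\exp(O(\log^3m))$ produced pairs.

Exchanging the coordinates, we likewise produce pairs $(b,M')$ from the observed columns. The list consists of all sets
$$H\big((a|I,\,b|J,\,w),\ M|I,\ M'|J\big),$$
where $(a,M)$ and $(b,M')$ are produced, $I$ and $J$ are $\ell$-tuples of distinct indices in $[L]$, and $w\in2^{\ell\times\ell}$. It has the required size.

*The common element.* Fix $f$ and $\mu$. For every $\bar a\in S_0^k$, fix a function in $\Phi(\bar a)$ which works for $f$ in Lemma 9. These choices determine a *true guess* for each $c$. Under the true guess, $f(c,y)\in Q_y$ for all $y$, and $P_y$ depends on $a$ but not on $a'$. Hence
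$$M_a(\cdot,y)=\mathrm{round}_{P_y,\eta_1}(f(a,y))$$
does not depend on the sample.

**Claim A.** If $a,a'\sim\mu_0^L$ are independent, then $(a,M_a)$ is produced with probability at least $19/20$.

We may generate $c$ by first drawing $L$ pairs of rows, and then tossing a fair coin for each pair to decide which member goes to the second half. The set $\tilde E$ is invariant under swaps within pairs, and the true guess depends only on tuples of rows. So, up to this relabelling, each $Q_y$ is determined before the coins are tossed.

Apply Lemma 10 with $\eta_2$ to each $Q_y$ before tossing. This gives at most $m/\rho_2$ good sets $W$ in total, each of size at least $2\rho_2L$. The number of points of $W$ sent to the second half is a sum of $L$ independent $\{0,1\}$-valued variables with mean $|W|/2$. By Hoeffding's inequality and (1), with probability at least $19/20$ every $W$ has at least a third of its points in the second half. Assume this happens.

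Let $q,q'\in Q_y$ agree on the second half. Since $2\eta_2<1/3$, they have the same majority value on every good set of $Q_y$. Therefore they differ in at most $3\eta_2\cdot2L=0.3\rho_1L$ places.

If their first halves had different majority values on a good set of $P_y$, they would differ in at least $(1-2\eta_1)\rho_1L\ge0.8\rho_1L$ places. So their first halves have the same rounding. Taking $q'=f(c,y)$ shows that the true guess produces $M_a$. (End of Proof of Claim A)

The same holds for the columns, with matrices $M'_b$. Now choose $a\sim\mu_0^L$, $b\sim\mu_1^L$ and uniformly random $I,J$, all independently. Put
$$h=H\big((a|I,\,b|J,\,f(a|I,b|J)),\ M_a|I,\ M'_b|J\big).$$
Each column of $M_a$ has at most $2\eta_1L$ wrong entries. So for each $y$, the vector $M_a(I,y)$ differs from $f(a|I,y)$ with probability at most $2\eta_1\ell$, and similarly for $M'_b$. By Lemma 7,
$$\mathbb E\,\mu(h\Delta f)\le\epsilon'/4+4\eta_1\ell=\epsilon'/2.$$
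By Claim A, the probability that a fresh sample fails to list $h$ is at most $1/10$ on average over $a,b,I,J$.

By Markov's inequality, the error exceeds $\epsilon'$ with probability at most $1/2$, and the failure probability exceeds $1/4$ with probability at most $2/5$. Some choice of $a,b,I,J$ avoids both events, and it gives $h^*$. □

**Proposition 12.** For all $0<\alpha,\beta\le1$, there is an $(\alpha,\beta)$-private learning function for $\mathcal C$ with error $\epsilon$ and failure probability $\delta$, for measures of height at most $m$, which uses
$$O\Big(\alpha^{-1}\log m\,\Big(\log^3m+\log\frac1{\alpha\beta}\Big)\Big)$$
examples.

*Proof.* Apply Proposition 11 with $\epsilon'=\epsilon/8$, and let $\Lambda$ bound the size of a list. Divide the input into $T$ batches of $L$ records and $T$ further test records. Let $c(h)$ be the number of batches that list $h$. Let $e(h)$ be the number of test records whose value at their own point disagrees with $h$. Apply Lemma 8 to
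$$s(h)=\max\big(0,\ \min(c(h),\ \lfloor\epsilon T/2\rfloor-e(h))\big).$$
This score changes by at most $1$ between neighbours, and at most $T\Lambda$ sets have positive score. So the algorithm is private.

Take $T$ to be a large constant multiple of $\alpha^{-1}\log(2\Lambda/(\alpha\beta))$. The test examples are independent of the lists. So with probability at least $1-\delta/2$ we have $c(h^*)\ge T/2$, and also
$$|e(h)/T-\mu(h\Delta f)|\le\epsilon/8\quad\text{for every listed }h.$$
In that event $s(h^*)\ge\epsilon T/4-1$, and every set of positive score has error less than $\epsilon$. Lemma 8 returns such a set with probability at least $1-\delta/2$. □

For large $m$, taking $\alpha=1$ and $\beta=1/m$ gives Theorem 4.1. Small $m$ are covered because $N_{\mathcal C}$ is nondecreasing.

## 4 Classes with FOP₂

We begin with the upper bound.

**Proposition 13.** If $VC_2(\mathcal C)<k$, then $N_{\mathcal C}(m)=O(m^{1/2}\log m)$.

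*Proof.* We use three stages on disjoint records. Each is $(1,m^{-2})$-private and fails with probability at most $\delta/3$.

First we release the support. Apply Lemma 8 to $O(\log m)$ records, scoring each product set with sides at most $m$ by the number of records that show it. Call the result $S$.

Put $\epsilon'=\epsilon/30$, and take $\ell,\Psi$ from Lemma 7 for error $\epsilon'$. A second application of that lemma turns a *group* of boundedly many examples into a set $g$ with $\mathbb E\,\mu(g\Delta f)\le\epsilon'/\ell$. Malformed groups give $g=\emptyset$.

In the second stage we choose a frame in $S$. A *trial* consists of a group, giving $g$, and one more example, at a point $(x,y)$. It *rejects* the frame $z=(a,b,w)$ if one of the following holds:
$$\Psi(z;x,y,f(a,y),f(x,b))\ne f(x,y),\qquad g(a,y)\ne f(a,y),\qquad g(x,b)\ne f(x,b).$$
The last example contains all the values of $f$ needed here. Malformed trials reject every frame.

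For random $a,b$ and $w=f(a,b)$, the rejection probability is at most $3\epsilon'$. So some fixed frame achieves this bound. There are only $m^{O(1)}$ frames. Hence, with $T=O(\log m)$ trials, all rejection frequencies are within $\epsilon'$ of their probabilities, except with probability $\delta/6$. Score a frame by $\lfloor5\epsilon'T\rfloor$ minus its number of rejections, truncated at $0$. Lemma 8 then returns a frame $z$ whose rejection probability is at most $6\epsilon'$.

In the third stage, average the sets $g$ from $T'$ new groups on the at most $2\ell m$ cells of $S$ in the rows $a$ and columns $b$. This vector moves by at most $\sqrt{2\ell m}/T'$ between neighbours. Add the noise of Fact 6.4. For $T'=O(m^{1/2}\log m)$, the result is within $1/4$ of $\mathbb E g$ on all these cells, except with probability $\delta/3$. Round it to obtain $u$ and $v$, and output $H(z,u,v)$.

A rounded value can be wrong only at a cell where $g$ is wrong with probability at least $1/4$. So the points $(x,y)$ with $u(y)\ne f(a,y)$ or $v(x)\ne f(x,b)$ have measure at most $24\epsilon'$. The total error is at most $30\epsilon'=\epsilon$. □

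For the lower bound we use fingerprinting. The threshold code is due to Boneh and Shaw [16], the trigonometric weights are as in Tardos [17], and the connection with privacy is due to Bun, Ullman and Vadhan [18]. One point needs care in our setting: sampled columns reveal entries of every row, and so must be excluded from the test.

**Lemma 14.** Let $n\le m/4$, $0<\gamma\le1$, and $t_{iy}\in[0,1]$ for $i\in[2n]$, $y\in[m]$. Call a matrix $f\in2^{[2n]\times[m]}$ *admissible* if there are reals $\theta_y$ such that
$$f(i,y)=0\ \text{ when }\theta_y\le t_{iy},\qquad f(i,y)=1\ \text{ when }\theta_y\ge t_{iy}+\gamma.$$
Suppose a $(1,\frac1{100n})$-private learning function learns every admissible matrix from $n$ examples under the uniform measure, with error $\epsilon$ and failure probability $\delta$. Then $n\ge\sqrt{\gamma m}/120$.

*Proof.* Define $p(s)=\sin^2(\pi s/2)$ on $[0,1]$, with $p=0$ to the left and $p=1$ to the right. Choose the $\theta_y$ independently. Each equals $0$, equals $2$, or is uniform on $[0,2]$, with probability $1/3$ for each option. Given these, choose the entries $f(i,y)$ independently with means
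$$p_{iy}=p\big((\theta_y-t_{iy})/\gamma\big).$$
The matrix $f$ is admissible. Write $p'_{iy}$ for the derivative in $\theta_y$, and put
$$\xi_{iy}=\frac{(f(i,y)-p_{iy})\,p'_{iy}}{p_{iy}(1-p_{iy})},$$
with $\xi_{iy}=0$ when $p_{iy}\in\{0,1\}$. Direct computation gives
$$\mathbb E[\xi_{iy}\mid\theta]=0,\qquad\mathbb E|\xi_{iy}|=\frac13,\qquad\mathbb E\xi_{iy}^2=\frac{\pi^2}{6\gamma}\le\frac2\gamma.$$

Run the learning function. Let $u_y$ be the average of its output over column $y$ if that column was not sampled, and let $u_y=0$ otherwise. Put
$$G_y(\theta)=\mathbb E[u_y\mid\theta_y=\theta],\qquad Z_i=\sum_yu_y\xi_{iy}.$$
Column $y$ is all zeros when $\theta_y=0$ and all ones when $\theta_y=2$. The expected error is at most $\epsilon+\delta$. Hence
$$\frac1m\sum_y\big(G_y(2)-G_y(0)\big)\ge1-3(\epsilon+\delta)-\frac nm\ge\frac12.$$
The input depends on $\theta_y$ only through the entries of column $y$. Differentiating their product law gives $G'_y(\theta)=\sum_i\mathbb E[u_y\xi_{iy}\mid\theta_y=\theta]$. The uniform part of $\theta_y$ has density $1/6$, and $\xi_{iy}$ vanishes at the two atoms. So integration gives
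$$\sum_i\mathbb EZ_i\ge m/12.\tag{2}$$

Fix a row $i$, and let $k_i$ be the number of sample points in it. Move these points to a fixed other row, keeping their columns, and run the learning function on the resulting examples of $f$. Let $\tilde Z_i$ be the corresponding value of $Z_i$.

Given $\theta$ and the sample points, the new output is independent of the entries $f(i,y)$ in unsampled columns. These entries are independent of one another, and only they contribute to $\tilde Z_i$. Therefore
$$\mathbb E[\tilde Z_i^2\mid\text{sample points}]\le2m/\gamma.$$

For fixed $\theta$, $f$ and sample points, $|Z_i|$ is a function of the output, bounded by $\sum_y|\xi_{iy}|$. Apply privacy $k_i$ times with $\beta=1/(100n)$, and then take expectations:
$$\mathbb E|Z_i|\le\mathbb E[e^{k_i}]\sqrt{2m/\gamma}+\mathbb E[k_ie^{k_i}]\,\beta m/3.$$
Since $k_i$ is binomial with parameters $n$ and $1/(2n)$, we have $\mathbb E[e^{k_i}]<2.4$ and $\mathbb E[k_ie^{k_i}]<3.3$. Summing over the $2n$ rows and using (2),
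$$m/12\le7n\sqrt{m/\gamma}+0.022\,m.$$
The lemma follows. □

*Proof of Theorem 4.* Part 1 was proved in Section 3, and the upper bound in part 2 is Proposition 13.

For the lower bound in part 2, let $n=N_{\mathcal C}(m)$. We may assume $n\le m/4$. Put $\gamma=1/(2n)$ and $t_{iy}=(i-1)\gamma$. The intervals $(t_{iy},t_{iy}+\gamma)$ are disjoint, so each column of an admissible matrix is an initial segment of $[2n]$. By $m$-FOP₂, after exchanging the coordinates if necessary, all admissible matrices are traces of $\mathcal C$ on one set of $2n$ rows and $m$ columns. For the uniform measure on that set, the examples depend only on the trace. Lemma 14 gives $28800\,n^3\ge m$, and so $n\ge m^{1/3}/31$.

For part 3, take the uniform measure on a shattered box of height $m$, and a uniformly random trace. With $n\le m/2$ examples, at least a quarter of the cells lie on no sampled line. The expected error is then at least $1/8>\epsilon+\delta$. □

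## 5 The two exponents

We now show that neither exponent in Theorem 4.2 can be improved. Let $\mathcal C_{\rm thr}$ consist of all sets $\{(x,y)\in\omega^2:x\le\pi(y)\}$ with $\pi:\omega\to\omega$. It has FOP₂ and VC₂-dimension $1$.

**Proposition 15.** $N_{\mathcal C_{\rm thr}}(m)=O(m^{1/3}\log^2m)$.

*Proof.* We first estimate the average of a chain of sets. The test in the next claim follows the propose-test-release method of [19].

**Claim B.** There is a $(1,m^{-2})$-private algorithm whose input is $n=O(m^{1/3}\log^2m)$ arbitrary subsets of a given set of size at most $m$, with the following property. If they form a chain, it returns their average to within $\epsilon/8$ in every coordinate, with probability at least $1-\delta/8$.

Put $\lambda=m^{2/3}$ and $\kappa=\lceil4\ln(4m^2)\rceil$. The *key* of a set $r$ is $\lfloor|r|/\lambda\rfloor$. Let $c_b$ count the inputs with key $b$. Let $d$ be the least number of inputs whose deletion leaves any two sets with equal keys at Hamming distance at most $\lambda$.

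Consider noise on $\{-\kappa,\dots,\kappa\}$ with probabilities proportional to $e^{-|j|/4}$. Adding it to an integer statistic that changes by at most $1$ is $(\frac14,\frac1{4m^2})$-private. Using independent copies $\zeta,\zeta_b$, release $d+\zeta$ and all $\hat c_b=c_b+\zeta_b-\kappa$. At most three of the underlying statistics change between neighbours.

Stop if $d+\zeta>\kappa$. Otherwise $d\le2\kappa$. Let $J$ be the set of indices retained by a fixed optimal deletion, and let $J_b$ be its part with key $b$. Compute
$$\frac1n\sum_{b:\ \hat c_b\ge10\kappa}\hat c_b\cdot(\text{average of the sets indexed by }J_b).\tag{3}$$

Fix two neighbours. For Fact 6.5 we need only consider released values that are possible for both. For any other value, the last step on the input which cannot produce it may be redefined to match the other input, without changing either output distribution.

Let $I$ consist of the unchanged indices retained for both neighbours. Then $|J\setminus I|\le3\kappa$. For each key in (3),
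$$|J_b\cap I|\ge\hat c_b-5\kappa\ge\hat c_b/2.$$
Replacing $J_b$ by $J_b\cap I$ moves its average by at most $\sqrt\lambda\,|J_b\setminus I|/|J_b|$. So replacing $J$ by $I$ moves (3) by at most $6\kappa\sqrt\lambda/n$. Hence (3) moves by at most $12\kappa\sqrt\lambda/n$ between the neighbours. Release it by Fact 6.4 with parameters $(\frac14,\frac1{4m^2})$. The whole algorithm is $(1,m^{-2})$-private.

For a chain we have $d=0$, so the algorithm does not stop. Each of the at most $m^{1/3}+1$ keys loses weight at most $12\kappa/n$ in (3). With the required probability, the Gaussian noise is $O(\kappa m^{1/3}\log m/n)$ in every coordinate. (End of Proof of Claim B)

Release the support as in Proposition 13. The rows of the target form a chain, with mean $q(y)=\mu_0\{x:x\le\pi(y)\}$. The sets $\{x\in S_0:x\ge x'\}$, with $x'\sim\mu_0$, also form a chain, with mean $G(x)=\mu_0\{x':x'\le x\}$. Using disjoint examples, Claim B and Hoeffding's inequality give estimates $\hat q,\hat G$ that are within $\epsilon/4$ everywhere, with overall probability at least $1-\delta$.

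Output $\{(x,y)\in S:\hat G(x)\le\hat q(y)+\epsilon/2\}$. This set contains the target on $S$. Its extra points in column $y$ satisfy $x>\pi(y)$ and $G(x)-q(y)\le\epsilon$, so they have $\mu_0$-measure at most $\epsilon$. □

**Proposition 16.** For every $\eta>0$ there is a class $\mathcal C$ of finite VC₂-dimension with $N_{\mathcal C}(m)=\Omega(m^{1/2-\eta})$.

*Proof.* Fix an integer $s\ge2$ with $3/(s-1)\le2\eta$. For $m>s$ put $\gamma=m^{-3/(s-1)}$, and choose $t_{xy}\in[0,1]$ independently and uniformly for $x,y\in[m]$. Consider boxes of height $s$ in which the $s$ numbers in each column lie in an interval of length $\gamma$. Their expected number is at most
$$m^{2s}(s\gamma^{s-1})^s=(s/m)^s<1.$$
Fix a choice of the $t_{xy}$ with no such box.

Let $\mathcal C_m$ be the class of $m\times m$ matrices that are admissible for these numbers, in the sense of Lemma 14. Place the classes $\mathcal C_m$ on boxes with pairwise disjoint sides, extend their members by $0$, and let $\mathcal C$ be the union. Applying Lemma 14 to the first $2n$ rows of the $m$-th box gives $N_{\mathcal C}(m)\ge m^{1/2-\eta}/120$. If $n>m/4$, this bound is immediate.

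A shattered box of height $h$ lies in a single block. As $\theta_y$ increases, each entry of column $y$ passes from forced $0$, to free, to forced $1$. So the box has at most $(2h+1)^h$ arrangements of forced and free entries. In each arrangement the free entries contain no box of height $s$. By Fact 6.2, the number of traces is at most
$$(2h+1)^h\,2^{O_s(h^{2-1/s})}.$$
This is less than $2^{h^2}$ when $h$ is large in terms of $s$. Thus $VC_2(\mathcal C)<\infty$. □

We have not determined the exact growth in the first case of Theorem 4. Moreover, Lemma 9 relies on the columns being indexed by a single coordinate, so our proof does not extend directly to higher arity. We close with these two questions.

**Problem 17.** Find the optimal bound in Theorem 4.1, and characterize the classes for which $N_{\mathcal C}(m)$ is bounded. For $n\ge3$, characterize the classes that are privately PAC$_n$-learnable with polylogarithmic sample complexity.
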